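\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\mac}[1]{\mathcal{#1}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\Ccal}{C_{\rm cal}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\title{A Short Proof of the Excess-Risk Bound for\\
Joint Contrastive-Adversarial Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Joint contrastive-adversarial representation learning (JCAR) pretrains a
representation on $n$ unlabeled samples from two domains and then fits a
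predictor to $m$ labeled source samples. We give a short proof of the
excess-risk rate that Jiao, Kang, Yang, Yu and Zhou state for this procedure.
The estimator is unchanged, and all positive smoothness indices are covered.
The proof needs no chaining, Gaussian comparison, vector contraction, or
approximation theorem for the downstream networks. We make one hypothesis
explicit: the ideal representation has the same law in both domains. The
original analysis invokes this condition but omits it from the theorem, and a
two-point example shows that the theorem is false without it. Our main
observation is that this condition and the original calibration assumption
force the ideal features to take finitely many values.
\end{abstract}

\section{Introduction}
In unsupervised domain adaptation, labels are available in a source domain but
not in the target domain. The JCAR method of \citet{jcar} learns features from
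both domains by adding a domain-adversarial term to a contrastive loss. Their
Theorem~3 bounds the downstream excess risk by a pretraining term
$n^{-\gamma}$ plus a prediction term $m^{-\beta_g/(2\beta_g+d)}$, up to
logarithmic factors, where
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\beta_f\beta_h}{2\beta_f\beta_h+2(p+1)\beta_h+2(d+1)\beta_f}.
\end{equation}
Here $p$ and $d$ are the input and feature dimensions, and
$\beta_f,\beta_h,\beta_g$ are the smoothness indices of the representation,
discriminator and predictor. Their proof passes through two entropy integrals,
covers of a composite class, Sudakov minoration and two approximation theorems.

Our contributions are the following.
\begin{itemize}
\item We prove the rate from three lemmas (Theorem~\ref{thm}). A discriminator
composed with a representation is itself a norm-constrained network, which
settles the pretraining statistical error at once. The ideal features take
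finitely many values, so the predictor only has to interpolate them.
\item We show that the original statement cannot be proved from its two listed
assumptions alone. The excess risk can stay above $1/5$ for all large $n$
(Proposition~\ref{prop}). We therefore list as a third assumption the
alignment condition of Lemma~1 of \citet{jcar}, for the ideal representation
only.
\item Our argument avoids a step of the original proof that fails even under
alignment, namely the two-sided comparison of the neural and H\"older
discriminator classes (Section~\ref{sec:ex2}).
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:pre} and~\ref{sec:form} recall the notation and the
estimator. Section~\ref{sec:err} states the theorem and compares it with the
original. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con}
concludes. The full proof is in Appendices~\ref{app:out}--\ref{app:fin}. The
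published results it uses, (F1)--(F5), are stated in Appendix~\ref{app:aux}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Let $P_S$ and $P_T$ be the source and target laws of
$(X,Y)\in[0,1]^p\times\{-1,1\}$. The same symbols denote their covariate
marginals. A \emph{representation} is a Borel map $f:[0,1]^p\to[0,1]^d$. Put
$\phi(t):=\log(1+e^t)$, which is increasing, convex and $1$-Lipschitz. For
$\beta>0$ put $\bar\beta:=\lceil\beta\rceil-1$. The constants $c,C$, and those
hidden in $\lesssim$ and $\asymp$, depend only on $p$, $d$, the mixing
proportion $\alpha$ and the constants in the hypotheses. H\"older balls and the
norm-constrained classes $\mac{NN}(\mac W,\mac D,\mac K)$ are defined in
Appendix~\ref{app:def}.

\begin{definition}[Losses]
For an anchor $X$, a domain label $Z\in\{-1,1\}$, a positive $X^+$ and a
negative $X^-$, set
\[
\ell_{cl}(f):=\phi\big(f(X)^\top(f(X^-)-f(X^+))\big),\qquad
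\ell_d(f,h):=-\phi\big(-Z\,h(f(X))\big).
\]
\end{definition}

\begin{definition}[Alignment]
Let $\Delta(f)\in[0,1]$ be the total variation distance between the laws of
$f(X)$ under $P_S$ and $P_T$. We call $f$ \emph{aligned} if $\Delta(f)=0$.
\end{definition}
Any measurable function of an aligned representation is aligned.

\section{Problem Formulation}\label{sec:form}
\subsection{Representation learning}
Let $P$ be the following law of $(X,Z,X^+,X^-)$. We have $Z=1$ with probability
$\alpha\in(0,1)$. The anchor has law $P_S$ if $Z=1$ and $P_T$ otherwise, so its
marginal is $P_C:=\alpha P_S+(1-\alpha)P_T$. The positive is drawn from an
arbitrary kernel $P_A(\cdot\mid X)$ on $[0,1]^p$. The negative has law $P_C$
and is independent of the rest. Put
\[
\R_{cl}(f):=\E\,\ell_{cl}(f),\qquad \R_d(f,h):=\E\,\ell_d(f,h),\qquad
\R_{\mac A}(f):=\R_{cl}(f)+\sup_{h\in\mac A}\R_d(f,h).
\]
Hats denote empirical versions based on $n$ independent draws from $P$. The
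ideal and learned representations are
\[
f^*\in\arg\min_{f\in\mac M_f}\R_{\mac M_h}(f),\qquad
\hat f\in\arg\min_{f\in\mac F}\hat\R_{\mac H}(f).
\]
Minimizers are taken to exist, and estimators are measurable selections.

\subsection{Downstream tasks}
Let $\R_f(g):=\E_{P_S}\phi(-Yg(f(X)))$. Its empirical version $\hat\R_f(g)$
uses $m$ independent draws from $P_S$, independent of the pretraining sample.
With $\hat g\in\arg\min_{g\in\mac G}\hat\R_{\hat f}(g)$ and
$g^*\in\arg\min_{g\in\mac M_g}\R_{f^*}(g)$, the source excess risk is
\[
\mac E_{\hat f}(\hat g):=\R_{\hat f}(\hat g)-\R_{f^*}(g^*).
\]
The target excess risk is the same difference with both risks evaluated under
$P_T$.

\section{Error Analysis}\label{sec:err}
The first two assumptions are Assumptions~4.1 and~4.2 of \citet{jcar}.

\begin{assumption}[Smoothness]\label{as:holder}
$\mac M_f,\mac M_h,\mac M_g$ are H\"older balls with radii $B_f,B_h,B_g$ and
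smoothness $\beta_f,\beta_h,\beta_g>0$. Members of $\mac M_h$ and $\mac M_g$
are real functions on $[0,1]^d$. The classes $\mac M_f$ and $\mac F$ are
restricted to maps into $[0,1]^d$.
\end{assumption}

\begin{assumption}[Calibration]\label{as:cal}
Put $r:=\beta_g-\bar\beta_g\in(0,1]$ and
$\rho(f):=\E_{P_C}\|f(X)-f^*(X)\|_2^{r}$. There is a constant $\Ccal$ such
that, for every $n$, almost surely
\[
\rho(\hat f)\le\Ccal\{\R_{\mac M_h}(\hat f)-\R_{\mac M_h}(f^*)\}.
\]
\end{assumption}

\begin{assumption}[Alignment]\label{as:align}
The ideal representation $f^*$ is aligned.
\end{assumption}

\begin{remark}
Lemma~1 of \citet{jcar} assumes that $(f(X),Y)$ has the same law in both
domains. That paper invokes the lemma when it defines the excess risk and again
in its Appendix~H, and it gives no other reason for the source and target risks
to agree. Assumption~\ref{as:align} is the part of this hypothesis that
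concerns $f^*(X)$ alone.
\end{remark}

\subsection{Non-asymptotic error bounds}
With $\gamma$ as in \eqref{eq:gamma}, the pretraining classes of \citet{jcar}
are as follows.
\begin{enumerate}
\item[(a).] $\mac F$ consists of the representations in
$\mac{NN}(\mac W_f,\mac D_f,\mac K_f)$, where
\[
\mac K_f\asymp n^{\gamma(p+1)/\beta_f},\quad
\mac W_f\gtrsim d\,\mac K_f^{(2p+\beta_f)/(2p+2)},\quad
\mac D_f\ge2\lceil\log_2(p+\bar\beta_f)\rceil+3.
\]
\item[(b).] $\mac H=\mac{NN}(\mac W_h,\mac D_h,\mac K_h)$, where
\[
\mac K_h\asymp n^{\gamma(d+1)/\beta_h},\quad
\mac W_h\gtrsim\mac K_h^{(2d+\beta_h)/(2d+2)},\quad
\mac D_h\ge2\lceil\log_2(d+\bar\beta_h)\rceil+2.
\]
\end{enumerate}
The widths may be arbitrarily large, and the depths may grow subject to
$\mac D_f+\mac D_h\lesssim\log^2n$.

Put $L_m:=m^{d/(4(2\beta_g+d))}\log m$. For the predictor, \citet{jcar} ask for
width and depth at least $L_m$ and at least $L_m^3$ parameters. We treat two
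such classes of ReLU networks. As in their Lemma~6, both are restricted to
functions bounded by a constant $B_{\mac G}$, and we take $B_{\mac G}\ge B_g$.
\begin{enumerate}
\item[(c).] $\mac G$ has width, depth and size budgets
$\mac W_g\asymp L_m$, $\mac D_g\asymp L_m$ and $\mac S_g\asymp L_m^3$.
\item[(c$'$).] $\mac G$ has $\lceil L_m\rceil$ hidden layers of width $d$,
followed by one of width $\lceil L_m^3\rceil$.
\end{enumerate}

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:holder}--\ref{as:align}, (a) and (b) hold.
Put $\kappa=3$ under (c) and $\kappa=0$ under (c$'$). Then, for $n,m\ge2$,
\begin{equation}\label{eq:main}
\E\,\mac E_{\hat f}(\hat g)\lesssim
n^{-\gamma}\sqrt{\mac D_f+\mac D_h}
+m^{-\frac{\beta_g}{2\beta_g+d}}\log^\kappa m ,
\end{equation}
and the first term is $\mac O(n^{-\gamma}\log n)$. If
$\beta_f=\beta_h=\beta_g=\beta$, the depths $\mac D_f,\mac D_h$ are bounded and
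$n\ge m^{2(\beta+p+d+2)/(2\beta+d)}$, then
\[
\E\,\mac E_{\hat f}(\hat g)\lesssim m^{-\frac{\beta}{2\beta+d}}\log^\kappa m .
\]
The source and target excess risks are equal whenever $(f(X),Y)$ has the same
law in both domains for $f=f^*$ and for $f=\hat f$.
\end{theorem}

\begin{remark}[Relation to the original statement]
Besides Assumption~\ref{as:align}, we have made three points explicit.
(i) The original gives only lower bounds on the depths and on the size of
$\mac G$. Its error bounds increase with these quantities, so its argument also
needs upper bounds. Depth $\log^2n$ is what its factor $\log n$ can absorb.
(ii) Its displayed bound has no logarithm of $m$, although its proof gives
$\log^3m$ and its abstract says that logarithms are suppressed. We obtain the
same $\log^3m$ under (c), and the display as printed under (c$'$). We do not
claim a logarithm-free bound under (c).
(iii) The equality of source and target risks rests on the hypothesis of its
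Lemma~1, both there and here.
\end{remark}

\begin{remark}[Strength of calibration]
We use Assumption~\ref{as:cal} as it is stated, that is, almost surely and with
one constant for all $n$. Lemma~\ref{lem:fin} shows that this is restrictive,
and Section~\ref{sec:ex2} shows that it can hold. Our proof does not cover a
weaker version that holds only with high probability.
\end{remark}

\paragraph{Discussion.}
The table compares the two proofs. Both use the published norm-based
Rademacher bound, norm-constrained approximation theorem and pseudo-dimension
bound, (F3)--(F5). Our one additional step is Lemma~\ref{lem:fin}, a
first-order optimality argument. It accounts for the last two rows.
\begin{center}\small
\begin{tabular}{@{}p{.2\linewidth}p{.44\linewidth}p{.28\linewidth}@{}}
\toprule
Step & \citet{jcar} & This paper\\ \midrule
Domain loss & Entropy integral, product covers, Sudakov minoration,
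Gaussian--Rademacher comparison & $h\circ f$ is one network\\
Contrastive loss & Vector contraction & Scalar contraction\\
Prediction loss & Covering numbers, second entropy integral & Rounding and counting\\
Approximating $g^*$ & Deep approximation theorem of \citet{jslh} & Interpolation on a line\\
Discriminator gap & Two-sided bound (false in general) & An aligned competitor\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}\label{sec:ex}
In both examples $p=2$, $d=1$, $\alpha=1/2$, all smoothness indices are $1$,
$B_f=B_g=1$ and $B_h=1/128$. The proof of Theorem~\ref{thm} does not use this
section.

\subsection{Alignment cannot be omitted}
\begin{proposition}\label{prop}
There is a covariate-shift model satisfying Assumptions~\ref{as:holder}
and~\ref{as:cal} in which, under (a) and (b),
$\E\,\mac E_{\hat f}(\hat g)>1/5$ for all large $n$, every $m$ and every class
$\mac G$.
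\end{proposition}
\begin{proof}
Let $P_S$ be uniform on $\{(0,0),(1,0)\}$ and let $P_T$ be the point mass at
$(0,0)$. Let $Y=1$ at $(0,0)$ and $Y=-1$ at $(1,0)$. The augmentation masks the
first coordinate, so $X^+=(0,0)$. With $u=f(0,0)$, $v=f(1,0)$ and $s=u-v$,
\begin{equation}\label{eq:ex}
\R_{cl}(f)=\tfrac34\log2+\tfrac1{16}\{3\phi(-us)+\phi(-vs)\}.
\end{equation}
Put $f^*(x)=1-x_1$. We have $\phi'(-1)>1/4$, $\phi'(0)=1/2$ and
$vs\le1-us$. Also $1-us\ge1-u+uv\ge\max\{1-u,v\}$. Convexity therefore gives
\begin{equation}\label{eq:sharp}
\R_{cl}(f)-\R_{cl}(f^*)\ge\tfrac1{16}\{\tfrac34(1-us)-\tfrac12vs\}
\ge\tfrac1{64}\max\{1-u,v\}.
\end{equation}
For $h\in\mac M_h$ we have
$|\R_d(f,h)-\R_d(f^*,h)|\le\max\{1-u,v\}/128$. Hence $f^*$ is an ideal
representation, and the calibration inequality holds for every $f$ with
$\Ccal=128$.

Let $\hat\pi$ and $\hat\pi^-$ be the fractions of anchors and of negatives
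equal to $(1,0)$. Let $\hat a$ be the empirical log-odds of $Z=1$, which is the
best constant discriminator. In probability,
$(\hat\pi,\hat\pi^-,\hat a)\to(\frac14,\frac14,0)$. If $|\hat a|\le1$ and $n$
is large, then $h(t)=\hat a+2\operatorname{sign}(s)(u-t)$ lies in $\mac H$.
It satisfies $h(u)=\hat a$ and $h(v)=\hat a+2|s|$. All anchors at $(1,0)$ have
$Z=1$, so convexity of $\phi$ gives
\[
\hat\R_{\mac H}(f)-\hat\R_{\mac H}(0)\ge
|s|\Big[\hat\pi\{\phi(-\hat a)-\phi(-\hat a-2)\}-\tfrac12\hat\pi^-\Big].
\]
The bracket tends to $\frac14\{\log2-\phi(-2)-\frac12\}>0$. Thus, with
probability tending to one, every minimizer $\hat f$ has $s=0$, and then every
predictor has source risk at least $\log2$. On the other hand, $g(t)=t-\frac12$
shows that $\R_{f^*}(g^*)\le\phi(-\frac12)$. Finally,
$\log2-\phi(-\frac12)>0.21$.
\end{proof}

\subsection{A model satisfying all three assumptions}\label{sec:ex2}
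Let $X=(\xi,(1+Z)/2)$ and $X^+=(0,\xi')$, where
$\xi\sim\mathrm{Bernoulli}(1/4)$, $\xi'\sim\mathrm{Bernoulli}(1/2)$ and $Z$ are
independent. Let $u$ and $v$ be the averages of $f(0,\cdot)$ and $f(1,\cdot)$
over $\{0,1\}$. By Jensen's inequality over the three second coordinates,
$\R_{cl}(f)$ is at least the right side of \eqref{eq:ex}, with equality at
$f^*(x)=1-x_1$. So \eqref{eq:sharp} still holds. Now $f^*$ is aligned, and
hence minimizes $\sup_{h\in\mac M_h}\R_d(\cdot,h)$. All three assumptions
follow, with $\Ccal=64$.

Appendix~L of \citet{jcar} claims that
$\sup_{f\in\mac F}|\R_{\mac H}(f)-\R_{\mac M_h}(f)|$ tends to zero. This fails
in the present model. For $f(x)=x_2$ we have $\sup_{h\in\mac H}\R_d(f,h)\to0$,
while $\sup_{h\in\mac M_h}\R_d(f,h)\le-\phi(-B_h)$. Approximating $\mac M_h$ by
$\mac H$ controls only one sign of the difference.

\section{Conclusion}\label{sec:con}
When the ideal representation is aligned, the JCAR rate follows from closure of
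norm-constrained networks under composition, one oracle inequality and a
finite-range lemma. Without alignment the rate can fail. The finite-range lemma
also shows that a theory for continuously distributed aligned features will
need a weaker calibration assumption.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(2019)]{arora}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis and N.~Saunshi.
A theoretical analysis of contrastive unsupervised representation learning.
\emph{ICML}, 2019.
\bibitem[Awasthi et~al.(2022)]{awasthi}
P.~Awasthi, N.~Dikkala and P.~Kamath.
Do more negative samples necessarily hurt in contrastive learning?
arXiv:2205.01789, 2022.
\bibitem[Bartlett et~al.(2019)]{bhlm}
P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
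neural networks. \emph{JMLR}, 20, 2019.
\bibitem[Burke and Ferris(1993)]{bf}
J.~V. Burke and M.~C. Ferris. Weak sharp minima in mathematical programming.
\emph{SIAM J. Control Optim.}, 31(5):1340--1359, 1993.
\bibitem[Golowich et~al.(2020)]{grs}
N.~Golowich, A.~Rakhlin and O.~Shamir.
Size-independent sample complexity of neural networks.
\emph{Information and Inference}, 9(2):473--504, 2020.
\bibitem[Huang et~al.(2021)]{huang}
J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang and Y.~Yang.
An error analysis of generative adversarial networks for learning
distributions. arXiv:2105.13010, 2021.
\bibitem[Jiang et~al.(2023)]{jiang}
R.~Jiang, T.~Nguyen, S.~Aeron and P.~Ishwar.
Hard-negative sampling for contrastive learning: Optimal representation
geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.
\bibitem[Jiao et~al.(2023a)]{jslh}
Y.~Jiao, G.~Shen, Y.~Lin and J.~Huang.
Deep nonparametric regression on approximate manifolds: Nonasymptotic error
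bounds with polynomial prefactors. \emph{Ann. Statist.}, 51(2):691--716, 2023.
\bibitem[Jiao et~al.(2023b)]{jwy}
Y.~Jiao, Y.~Wang and Y.~Yang.
Approximation bounds for norm constrained neural networks with applications to
regression and GANs. \emph{Appl. Comput. Harmon. Anal.}, 65:249--278, 2023.
Numbering follows arXiv:2201.09418.
\bibitem[Jiao et~al.(2026)]{jcar}
Y.~Jiao, L.~Kang, J.~Z. Yang, Z.~Yu and F.~Zhou.
Joint contrastive-adversarial representation learning for unsupervised domain
adaptation. arXiv:2610.15613, 2026.
\bibitem[Kunkel and Trabs(2024)]{kt}
L.~Kunkel and M.~Trabs. A Wasserstein perspective of Vanilla GANs.
arXiv:2403.15312, 2024.
\bibitem[Polyak(1987)]{polyak}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem[Robinson et~al.(2020)]{robinson}
J.~Robinson, C.-Y. Chuang, S.~Sra and S.~Jegelka.
Contrastive learning with hard negative samples. arXiv:2010.04592, 2020.
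\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}.
Cambridge University Press, 2014.
\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of
Functions}. Princeton University Press, 1970.
\bibitem[Zhao et~al.(2019)]{zhao}
H.~Zhao, R.~Tachet des Combes, K.~Zhang and G.~Gordon.
On learning invariant representations for domain adaptation. \emph{ICML}, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Related Work}
The estimator, the rate and the use of calibration to link the two stages are
due to \citet{jcar}. We know of no other proof of their theorem. Rademacher
bounds for contrastive losses go back to \citet{arora}, and handling products
by polarization is a standard device. Closure of norm-constrained networks
under composition is from \citet{jwy}. For generative adversarial networks,
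\citet{huang} and \citet{kt} control strong discriminators through Lipschitz or
H\"older constraints. \citet{zhao} showed that enforcing invariant features can
harm prediction, and Proposition~\ref{prop} is an instance of that phenomenon.

Lemma~\ref{lem:fin} uses the classical principle that a sharp minimum survives
small perturbations of the objective \citep{polyak,bf}. Our perturbation is a
linear form of the hard-negative reweighting of \citet{robinson}.
\citet{awasthi} and \citet{jiang} obtain finitely valued optimal
representations from latent class models. Here finiteness comes from
calibration instead.

\section{Definitions}\label{app:def}
\begin{definition}[H\"older ball]
A function on a cube lies in the ball of smoothness $\beta$ and radius $B$ if,
for each output coordinate, the partial derivatives of order at most
$\bar\beta$ are bounded by $B$, and those of order $\bar\beta$ are
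$(\beta-\bar\beta)$-H\"older with constant $B$ in the Euclidean norm.
\end{definition}

\begin{definition}[Networks]
Let $\varrho(t):=\max\{t,0\}$. A ReLU network of depth $\mac D$ applies the
maps $x\mapsto\varrho(W_ix+b_i)$ for $i=0,\dots,\mac D-1$, followed by
$x\mapsto W_{\mac D}x+b_{\mac D}$. Its width is the largest number of units in
a hidden layer, and its size is its number of parameters. The class
$\mac{NN}(\mac W,\mac D,\mac K)$ consists of the networks of depth $\mac D$ and
width at most $\mac W$ with $b_{\mac D}=0$ and
$\|W_{\mac D}\|\prod_{i<\mac D}\max\{\|(W_i,b_i)\|,1\}\le\mac K$, where
$\|\cdot\|$ is the largest absolute row sum.
\end{definition}

\begin{definition}[Flattening map]
Let $V\subset[0,1]^d$ be finite and $\eta>0$. Remove from $[0,1]$ the intervals
$(u_j-\eta,u_j+\eta)$ for $u\in V$ and $j\le d$. At most $d|V|+1$ disjoint
intervals $[s_i,s_i']$ remain. The map $\tau=\tau_{V,\eta}:\mathbb R^d\to[0,1]^d$
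applies $t\mapsto\sum_i\{\varrho(t-s_i)-\varrho(t-s_i')\}$ to each coordinate.
\end{definition}
This is a network of depth one whose width and norm are bounded in terms of
$d$ and $|V|$. The scalar map has slope one on the remaining intervals and
slope zero elsewhere. Hence, if $u\in[0,1]^d$ and $\|u'-u\|_\infty\le\eta$,
\begin{equation}\label{eq:flat}
\|\tau(u')-u\|_\infty\le(1+2d|V|)\eta,\qquad\text{and}\qquad
\tau(u')=\tau(u)\ \text{ if }u\in V.
\end{equation}

\section{Proof outline of Theorem~\ref{thm}}\label{app:out}
Since $\mac E_{\hat f}(\hat g)\le\phi(B_{\mac G})$, we may assume that $n$ and
$m$ exceed a constant. Put
$\varepsilon_n:=n^{-\gamma}\sqrt{\mac D_f+\mac D_h}$, which tends to zero. The
choices (a) and (b) give
\begin{equation}\label{eq:bal}
\mac K_f^{-\beta_f/(p+1)}\asymp\mac K_h^{-\beta_h/(d+1)}
\asymp\mac K_f\mac K_h/\sqrt n\asymp n^{-\gamma}.
\end{equation}
The first lemma bounds both statistical errors.

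\begin{lemma}\label{lem:stat}
The following bounds hold with either sign.
\begin{enumerate}
\item[(i)] If the $n$ pretraining observations are independent with any common
law $Q$, then
\[
\E\sup_{f\in\mac F,\,h\in\mac H}\pm\big\{\hat\R_{cl}(f)+\hat\R_d(f,h)
-\E_Q[\ell_{cl}(f)+\ell_d(f,h)]\big\}\lesssim\varepsilon_n .
\]
\item[(ii)] For every fixed representation $f$,
\[
\E\sup_{g\in\mac G}\pm\{\hat\R_f(g)-\R_f(g)\}
\lesssim m^{-\beta_g/(2\beta_g+d)}\log^\kappa m .
\]
\end{enumerate}
\end{lemma}

The second is an oracle inequality. It allows the sampling law to be
reweighted, which preserves almost-sure statements such as
Assumption~\ref{as:cal}. Population risks and $\rho$ always refer to $P$.

\begin{lemma}\label{lem:oracle}
Let $w=w(X,Z,X^+,X^-)$ satisfy $|w|\le1$ and $\E[w\mid X,Z]=0$. Put
$dQ:=(1+w)\,dP$ and $\Gamma(f):=\E[w\,\ell_{cl}(f)]$. Under
Assumptions~\ref{as:holder} and~\ref{as:cal}, every $f_0\in\mac F$ satisfies
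\[
\E_{Q^n}\big[\rho(\hat f)/\Ccal+\Gamma(\hat f)\big]\le
\R_{cl}(f_0)-\R_{cl}(f^*)+\Gamma(f_0)+\Delta(f_0)+C\varepsilon_n .
\]
\end{lemma}

A network close to $f^*$ need not have small $\Delta$. The third lemma lets us
flatten such a network into one with $\Delta=0$.

\begin{lemma}\label{lem:fin}
Under Assumptions~\ref{as:holder}--\ref{as:align}, the support $V$ of the law
of $f^*(X)$ under $P_C$ has at most $2^d+d(2d+1)$ points.
\end{lemma}

\section{Proof of Theorem~\ref{thm}}
\begin{proof}
Let $V$ be the finite set of Lemma~\ref{lem:fin}.

\medskip\noindent\textbf{The representation.}
Apply (F4) to each coordinate of $f^*$, with norm budget $c\mac K_f$ for a small
$c$. By \eqref{eq:bal}, this gives a network $f_1$ of depth $\mac D_f-1$ with
$\|f_1-f^*\|_\infty\le\eta:=Cn^{-\gamma}$. By (F2), the map
$f_0:=\tau_{V,\eta}\circ f_1$ lies in $\mac F$. By \eqref{eq:flat},
$\|f_0-f^*\|_\infty\lesssim n^{-\gamma}$ and
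$f_0(X)=\tau_{V,\eta}(f^*(X))$ almost surely. Hence
$\R_{cl}(f_0)-\R_{cl}(f^*)\lesssim n^{-\gamma}$ and $\Delta(f_0)=0$.
Lemma~\ref{lem:oracle} with $w=0$ yields
\begin{equation}\label{eq:rho}
\E\,\rho(\hat f)\lesssim\varepsilon_n .
\end{equation}

\noindent\textbf{The predictor.}
Choose a unit vector $\theta$ with $|\theta^\top(u-u')|\ge c\|u-u'\|_2$ for all
$u,u'\in V$. For small $c=c(d)$, a uniformly random $\theta$ works with positive
probability, by a union bound. Let $\psi$ interpolate the points
$(\theta^\top u,g^*(u))$, $u\in V$, linearly, and be constant beyond the
extreme knots. Then $g_0(x):=\psi(\theta^\top x)$ is bounded by $B_g$ and has
one hidden layer of $|V|$ units. Identity layers leave $[0,1]^d$ fixed, so
$g_0\in\mac G$ under both (c) and (c$'$).

Fix $u\in V$. Since $g^*$ is $r$-H\"older on the cube,
$|\psi(t)-g^*(u)|\le C|t-\theta^\top u|^r$ at every knot $t$. The inequality
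extends to all $t$: between consecutive knots the left side is convex and the
right side is concave, and beyond the extreme knots the left side is constant.
Thus $|g_0(x)-g^*(u)|\le C\|x-u\|_2^r$ for all $x$. As $P_S\le P_C/\alpha$,
\begin{equation}\label{eq:g0}
\R_{\hat f}(g_0)-\R_{f^*}(g^*)\lesssim\rho(\hat f).
\end{equation}

\noindent\textbf{Conclusion.}
We have $\hat\R_{\hat f}(\hat g)\le\hat\R_{\hat f}(g_0)$. Conditionally on
$\hat f$, Lemma~\ref{lem:stat}(ii) therefore gives
\[
\E[\R_{\hat f}(\hat g)-\R_{\hat f}(g_0)]
\lesssim m^{-\beta_g/(2\beta_g+d)}\log^\kappa m .
\]
Together with \eqref{eq:rho} and \eqref{eq:g0}, this proves \eqref{eq:main}.
For common smoothness, $\gamma=\beta/(2(\beta+p+d+2))$, and the condition on
$n$ says that $n^{-\gamma}\le m^{-\beta/(2\beta+d)}$. The last assertion holds
because the risk of $g\circ f$ depends only on $g$ and the law of $(f(X),Y)$.
\end{proof}

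\section{Proof of Lemma~\ref{lem:stat}}
\begin{proof}
By symmetrization and contraction (F1), it suffices to bound the empirical
Rademacher complexities of the scores that appear inside $\phi$.

(i) By (F2), $h\circ f$ is a network of depth $\mac D_f+\mac D_h$ and norm at
most $\mac K_f\mac K_h$. By (F3) and \eqref{eq:bal}, these functions have
complexity $\lesssim\varepsilon_n$. The contrastive score is a sum of $d$
products
\[
ab=\tfrac14(a+b)^2-\tfrac14(a-b)^2,\qquad a=f_j(X),\quad b=f_j(X^-)-f_j(X^+).
\]
The map $t\mapsto t^2/4$ is $1$-Lipschitz on $[-2,2]$, and $a\pm b$ is a signed
sum of three scalar networks. By (F1) and (F3), the score has complexity
$\lesssim\mac K_f\sqrt{\mac D_f/n}\lesssim\varepsilon_n$.

(ii) Round each of the $m$ values $g(f(X_i))$ up to a multiple of
$B_{\mac G}/m$. The result is determined by $m(2m+1)$ threshold comparisons. By
Sauer's lemma, there are at most $(2m^2+m+1)^{\Pdim(\mac G)}$ rounded vectors.
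Massart's lemma then bounds the complexity by
$B_{\mac G}/m+C\sqrt{\Pdim(\mac G)\log m/m}$. Under (c), all networks fit in
one architecture with $\mac O(L_m)$ layers and $\mac O(L_m^3)$ parameters, so
(F5) gives $\Pdim(\mac G)\lesssim L_m^4\log m$. Under (c$'$), it gives
$\Pdim(\mac G)\lesssim(L_m^2+L_m^3)\log m$. In both cases
$\Pdim(\mac G)\log m\lesssim m^{d/(2\beta_g+d)}\log^{2\kappa}m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
A constant discriminator $a$ has $\R_d=-\lambda(a)$, where
\[
\lambda(a):=\alpha\phi(-a)+(1-\alpha)\phi(a)=\phi(a)-\alpha a .
\]
Let $a_0$ minimize this convex function. Let $a_1$ be the point of $[-B_h,B_h]$
nearest to $a_0$, and put $b:=a_0-a_1$. For $h\in\mac M_h$,
\[
\R_d(f,h)-\R_d(f,h+b)=\E[\lambda(h(f(X))+b)-\lambda(h(f(X)))]
\le\lambda(a_0)-\lambda(a_1).
\]
The inequality follows from convexity, since $h\le a_1$ if $b>0$ and $h\ge a_1$
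if $b<0$. By (F4) with budget $c\mac K_h$, the function $h+b$ is uniformly
within $Cn^{-\gamma}$ of a member of $\mac H$. Also
$\R_{\mac M_h}(f^*)\ge\R_{cl}(f^*)-\lambda(a_1)$. Hence, for every
representation $f$,
\begin{equation}\label{eq:o1}
\R_{\mac M_h}(f)-\R_{\mac M_h}(f^*)\le
\R_{\mac H}(f)+\lambda(a_0)-\R_{cl}(f^*)+Cn^{-\gamma}.
\end{equation}
The law of $(X,Z)$ is the same under $Q$ and $P$, so the population objective
under $Q$ is $\R_{\mac H}+\Gamma$. Since
$\hat\R_{\mac H}(\hat f)\le\hat\R_{\mac H}(f_0)$, Lemma~\ref{lem:stat}(i) gives
\begin{equation}\label{eq:o2}
\E_{Q^n}[\R_{\mac H}(\hat f)+\Gamma(\hat f)]\le
\R_{\mac H}(f_0)+\Gamma(f_0)+C\varepsilon_n .
\end{equation}
Let $\nu$ be the minimum of the source and target laws of $f_0(X)$, a measure
of mass $1-\Delta(f_0)$. For every $h$,
$-\R_d(f_0,h)\ge\int\lambda(h)\,d\nu\ge\lambda(a_0)(1-\Delta(f_0))$. As
$\lambda(a_0)\le\log2<1$,
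\begin{equation}\label{eq:o3}
\R_{\mac H}(f_0)+\lambda(a_0)\le\R_{cl}(f_0)+\Delta(f_0).
\end{equation}
Since $Q^n\ll P^n$, the calibration inequality holds $Q^n$-almost surely.
Combining it with \eqref{eq:o1}--\eqref{eq:o3} proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:fin}}\label{app:fin}
\begin{proof}
Calibration controls a representation only up to $P_C$-null sets, so we first
deal with positives that fall in such a set. Let $P^+$ be the law of $X^+$. Its
Lebesgue decomposition gives a $P_C$-null set $N$ and a finite density $q$ with
$dP^+=q\,dP_C$ off $N$. Put $q=0$ on $N$. Let $\bar f$ equal $f^*$ off $N$ and
$(1,\dots,1)$ on $N$. Then $\bar f$ is aligned, and
$\R_{cl}(\bar f)\le\R_{cl}(f^*)$ because features are nonnegative. Write
$U,U^+,U^-$ for the values of $\bar f$ at $X,X^+,X^-$, and put $\bar u:=\E U$.
Note that $U=f^*(X)$ almost surely.

Every point of $V$ is a vertex of the cube or lies in some
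$V_j:=\{u\in V:0<u_j<1\}$. So it suffices to derive a contradiction from
$|V_j|>2d+1$.

\medskip\noindent\textbf{Step 1: reweight the negatives.}
Choose a basis of $\operatorname{span}V_j$ from $V_j$. For each basis vector
$a$, compactness gives a point $a^+$ with $(a,a^+)$ in the support of
$(U,U^+)$. Choose $b\in V_j$ different from these at most $2d$ points and from
the orthogonal projection of $\bar u$ on $\operatorname{span}V_j$. Then
$a^\top(b-\bar u)\ne0$ for some basis vector $a$, which we fix. Let $\Omega$ be
the open ball of radius $\delta$ about $b$, and let
\[
A:=\{\|U-a\|_2<\delta,\ \|U^+-a^+\|_2<\delta,\ q(X^+)\le M\}.
\]
Take $\delta$ small and then $M$ large, so that:
\begin{itemize}
\item $P(A)>0$, $P(U^-\in\Omega)>0$, and $\delta\le u_j\le1-\delta$ for
$u\in\Omega$;
\item on $A$ we have $U,U^+\notin\Omega$ and $U_j>0$, and $U^\top(u-\bar u)$
has the sign of $a^\top(b-\bar u)$ for every $u\in\Omega$.
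\end{itemize}
For $0\le t\le1/d$, put $w:=t\,\mathbf 1_A\,U^\top(U^--\bar u)$. Then
$|w|\le td\le1$ and $\E[w\mid X,Z,X^+]=0$. Let $\Gamma$ be the corresponding
functional of Lemma~\ref{lem:oracle}.

\medskip\noindent\textbf{Step 2: $\bar f$ remains optimal.}
We claim that, for all small $t\ge0$ and every representation $f$,
\begin{equation}\label{eq:stable}
\Gamma(\bar f)\le\Gamma(f)+\rho(f)/\Ccal .
\end{equation}
Let $\tilde\ell:=\phi(U^\top U^--U^\top f(X^+))$. Since
$\E\|f(X)-U\|_1\le d\rho(f)$, we have
$\E|\tilde\ell-\ell_{cl}(f)|\le2d\rho(f)$. Hence
\[
\Gamma(\bar f)-\Gamma(f)\le2td^2\rho(f)+\E[w(\ell_{cl}(\bar f)-\tilde\ell)].
\]
The event $X^+\notin N$ contributes at most $Mtd^2\rho(f)$ to the last
expectation, because $|\ell_{cl}(\bar f)-\tilde\ell|\le\|f(X^+)-U^+\|_1$ and
$q(X^+)\le M$ on $A$. On the event $X^+\in N$ we have
$U^\top U^+\ge U^\top f(X^+)$. Given $(X,X^+)$, convexity of $\phi$ then makes
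$\ell_{cl}(\bar f)-\tilde\ell$ a nonincreasing function of $U^\top U^-$, while
$w$ is a nondecreasing function of it with mean zero. So this event contributes
at most zero. Thus \eqref{eq:stable} holds once $(M+2)td^2\le1/\Ccal$.

Insert \eqref{eq:stable} into Lemma~\ref{lem:oracle} and let $n\to\infty$. For
any fixed network $f_0$ that lies in $\mac F$ for all large $n$, we get
\begin{equation}\label{eq:opt}
(\R_{cl}+\Gamma)(\bar f)\le(\R_{cl}+\Gamma)(f_0)+\Delta(f_0).
\end{equation}
It follows that $\bar f$ minimizes $\R_{cl}+\Gamma$ over all aligned
representations $f$. To see this, we may assume that $f$ has a finite range
$V'$, since rounding preserves alignment. Put $\mu:=P_S+P_T+P^+$ and let
$\eta>0$. Polynomials are dense in $L_1(\mu)$, so (F4) gives a network $f_1$ of
depth $2\lceil\log_2(p+\bar\beta_f)\rceil+2$ that is within $\eta$ of $f$
outside a set of $\mu$-measure at most $\eta$. The network
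$f_0:=\tau_{V',\eta}\circ f_1$ lies in $\mac F$ for all large $n$. By
\eqref{eq:flat}, it equals the aligned map $\tau_{V',\eta}\circ f$ outside that
set, so $\Delta(f_0)\le\eta$. Also $f_0\to f$ in $\mu$-measure as $\eta\to0$.
The loss is bounded and continuous, so we may pass to the limit in
\eqref{eq:opt}.

\medskip\noindent\textbf{Step 3: differentiate.}
For $|s|\le\delta$, the map $f_s:=\bar f+s\,\mathbf 1_\Omega(\bar f)\,e_j$ is an
aligned representation, where $e_j$ is the $j$th coordinate vector. By Step~2,
the derivative of $(\R_{cl}+\Gamma)(f_s)$ at $s=0$ vanishes both for $t=0$ and
for a small $t>0$. Subtracting, and using $U,U^+\notin\Omega$ on $A$, gives
\[
0=\frac{d}{ds}\Gamma(f_s)\Big|_{s=0}
=t\,\E\Big[\mathbf 1_A\,\mathbf 1_\Omega(U^-)\;U^\top(U^--\bar u)\;
U_j\,\phi'\big(U^\top(U^--U^+)\big)\Big].
\]
By Step~1, the integrand has one strict sign on $A\cap\{U^-\in\Omega\}$. This
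event has positive probability by independence, which is a contradiction.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
For a bounded set $A\subset\mathbb R^n$, its Rademacher complexity is
$\mathfrak R(A):=\E\sup_{a\in A}n^{-1}\sum_i\zeta_ia_i$, where the $\zeta_i$
are independent uniform signs. Clearly
$\mathfrak R(A\pm A')=\mathfrak R(A)+\mathfrak R(A')$. The empirical complexity
of a function class is that of its set of values on the sample.

\paragraph{(F1) Textbook facts}
\citep[Lemmas 26.2, 26.9, 26.8 and 6.10]{ssbd}.
\emph{Symmetrization:} for a bounded class and an i.i.d.\ sample, the expected
supremum of the population mean minus the sample mean is at most twice the
expected empirical complexity. The same holds with the opposite sign.
\emph{Contraction:} applying a $1$-Lipschitz function to each coordinate does
not increase $\mathfrak R$.
\emph{Massart's lemma:} a finite $A\subset[-B,B]^n$ has
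$\mathfrak R(A)\le2B\sqrt{2\log|A|/n}$.
\emph{Sauer's lemma:} a binary class of VC dimension $v$ has at most $(k+1)^v$
patterns on $k$ points. The pseudo-dimension $\Pdim(\mac G)$ is the VC dimension
of the maps $(x,t)\mapsto\mathbf 1\{g(x)>t\}$, $g\in\mac G$.

\paragraph{(F2) Operations on networks} \citep[Proposition 2.5]{jwy}.
The class $\mac{NN}(\mac W,\mac D,\mac K)$ increases with each argument. Let
$f_i\in\mac{NN}(\mac W_i,\mac D_i,\mac K_i)$ have compatible dimensions. Then
\begin{align*}
f_2\circ f_1&\in\mac{NN}(\max\{\mac W_1,\mac W_2\},\ \mac D_1+\mac D_2,\
\mac K_2\max\{\mac K_1,1\}),\\
(f_1,f_2)&\in\mac{NN}(\mac W_1+\mac W_2,\ \max\{\mac D_1,\mac D_2\},\
\max\{\mac K_1,\mac K_2\}).
\end{align*}

\paragraph{(F3) Norm-based complexity}
(\citealp[Theorem 3.2]{grs}; see \citealp[Proposition 2.1 and Lemma 2.3]{jwy}).
On any $n$ points of $[0,1]^p$, the scalar networks in
$\mac{NN}(\mac W,\mac D,\mac K)$ have empirical complexity at most
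$\mac K\sqrt{2(\mac D+2+\log(p+1))/n}$.

\paragraph{(F4) Approximation} \citep[Theorem 3.2]{jwy}.
For each H\"older ball of smoothness $\beta$ on $[0,1]^k$ there is a constant
$C$ with the following property. If $\mac K\ge C$,
$\mac W\ge C\mac K^{(2k+\beta)/(2k+2)}$ and
$\mac D\ge2\lceil\log_2(k+\bar\beta)\rceil+2$, then every scalar function in
the ball is uniformly within $C\mac K^{-\beta/(k+1)}$ of a member of
$\mac{NN}(\mac W,\mac D,\mac K)$. The cited statement concerns restrictions of
the unit ball on $\mathbb R^k$. Whitney extension \citep[Chapter VI]{stein} and
rescaling give this form.

\paragraph{(F5) Pseudo-dimension} \citep[main upper bound]{bhlm}.
Consider a ReLU architecture with $S$ parameters, of which $S_i$ belong to its
first $i$ layers. Its pseudo-dimension is $\mac O((\sum_iS_i)\log S)$, where
the sum runs over the hidden and output layers.

\end{document}
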